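# Sharp regret bounds for Scalable Oversight in Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a labeler can judge only short pieces of a long output, goal-conditioned hierarchical reinforcement learning offers a way to supervise the whole. For $H_h$ blocks of length $H_l$, Yan and Lipton reduced this problem to regret minimization in sub-MDPs, with an overhead of $H_hH_l\sqrt N$ for each sub-MDP called $N$ times. We give a reduction whose overhead is $H_l\sqrt N+H_hH_l$, and show that both terms are necessary up to logarithms. It needs regret guarantees only along the comparator's path, so all other sub-learners may behave arbitrarily. For tabular sub-MDPs, we then drop the requirement that goals be reached almost surely. With $d$ distinct state-action pairs, $K$ episodes and $H=H_hH_l$, the minimax regret against policies that miss a goal with probability at most $q$ is
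$$\tilde\Theta\Big(\min\big\{HK,\ H_l\sqrt{dH_hK}+H\sqrt{qdK}+Hd\big\}\Big).$$
This holds for every $K$ when transitions have bounded support, and after a burn-in otherwise.

## 1 Introduction

A person who can grade a paragraph may be unable to grade a book. Scalable oversight asks how feedback on such small pieces can train a model whose outputs are much larger. Yan and Lipton [24] formalized this question through goal-conditioned hierarchical reinforcement learning (HRL). Their main theorem says that the regrets of the low-level learners add up, provided that missing a goal is penalized by about the value of a whole episode.

That penalty makes the bound expensive. Every call to a sub-MDP is charged statistical noise on the scale of the whole output, although the labeler sees only one block. This leads to our question: must the cost of supervising a block grow with the length of the output that contains it?

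We show that it need not, apart from a start-up cost. We also determine how the answer changes when the best policy sometimes misses its goals.

### 1.1 Preliminaries

An episode starts at a fixed state $s_1$ and consists of $H_h$ blocks of $H_l$ steps each. We write $H=H_hH_l$.

**Accompanying Example:** In writing a program, a high-level action specifies the next helper function, and a block implements it. One broken helper can ruin the program. Among working helpers, however, differences in quality have the scale of a single function.

**Bounded Feedback:** The learner observes states and actions. It learns about rewards only through labels, and a label is the return of one block.

#### 1.1.1 Goal-conditioned HRL

**Interaction Protocol:** A block begins at a high-level state $s\in\mathcal S$. The learner picks $a\in A^h$, which names a known goal $g(s,a)$. It then acts for $H_l$ steps in a sub-MDP. The sets $\mathcal S$ and $A^h$ are finite.

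**Clusters:** As in [23, 24], sub-MDPs may repeat. Each $(s,a)$ belongs to one of $C$ known clusters. Cluster $c$ is an MDP with states $S_c$, actions $A$, a start state and a goal state. Its kernel $P_c$ and reward $r_c:S_c\times A\to[0,1]$ are unknown.

A known map, depending on $(s,a)$, sends the final state of the block to the next high-level state. It sends the goal state to $g(s,a)$. A block *misses* if it does not end in its goal state. We allow $S_c$ to contain unreachable states, and distinct clusters may happen to coincide.

**Goal Paths:** A goal path is a sequence $(s_j,a_j)_{j\le H_h}$ that starts at $s_1$ and satisfies $s_{j+1}=g(s_j,a_j)$.

#### 1.1.2 Learning Task

A hierarchical policy $\pi$ assigns a high-level action and a sub-policy to each block index and high-level state. A sub-policy uses only the history of its own block. Until its first miss, $\pi$ follows one goal path, which we call the path of $\pi$.

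**Definition 1.** *Let $V^\pi$ be the expected return of $\pi$, and let $q(\pi)$ be its probability of missing at least once in an episode. We call $\pi$ goal-reaching if $q(\pi)=0$.*

The benchmark of [24] is at most the value of the best goal-reaching policy. At the other extreme, backward induction shows that the unrestricted optimum is attained by a hierarchical policy.

**Learning Goal:** If $G_k$ is the learner's return in episode $k$, we wish to bound
$$\mathrm{Reg}_K(\pi)=KV^\pi-\sum_{k=1}^KG_k .$$
The regret in [24] replaces $G_k$ by its conditional mean. The two versions have the same expectation, and they differ by $\tilde O(H\sqrt K)$ with high probability. Throughout, $\tilde O$ and $\tilde\Theta$ hide logarithms of the problem sizes, $K$ and $1/\delta$.

### 1.2 Takeaways

- **The reduction can be made sharp.** Theorem 1 lowers the leading overhead in the main theorem of [24] by a factor $H_h$. It tolerates arbitrary sub-learners off the comparator's path, and it does not need a penalty large enough to make the sub-MDP optimum goal-reaching. With variance-aware sub-learners, the penalty disappears from the leading term altogether (Corollary 1).
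- **Almost sure reachability is unnecessary.** In the tabular case, Theorem 2 competes with every hierarchical policy and uses at most $d$ labels in total. A miss probability of $1/H_h$ per episode does not change the rate.
- **These bounds are tight.** Theorem 3 matches the overhead of the reduction, the tabular rate, and the trade-off between goal-reaching comparators and all others.

## 2 Related Works

**HRL under cardinal rewards:** The closest work is [24], from which we take the model, the goal penalty, and the idea of planning along goal paths. Wen et al. [23] introduced repeated sub-MDPs and proved Bayesian regret bounds. Robert et al. [20] gave a sample complexity lower bound for goal-conditioned HRL. Drappo et al. bound regret for options under structural assumptions [7], and for sparse rewards with surely reachable goals [8]. Jonsson et al. [12] study best policy identification under conditions that tie sub-policy values to exit distributions. To our knowledge, none of these works sharpens the reduction of [24] or determines the minimax regret in its model.

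**Combining no-regret learners:** Turning a learner's regret bound into an optimistic index appears in [1, 13, 24]. Discarding a learner that violates its claimed bound is an idea from model selection [19]. Here the learners are composed along paths, and one miss can forfeit the rest of a path.

**Variance-dependent regret:** The online bounds of [21, 25] depend on variances along the learner's own trajectories, or on the largest variance of any policy. Both can have order $H^2$ per episode in our model. Bounds in terms of the comparator's variance are familiar from online learning [4, 22].

Our tabular algorithm combines exponential utility [11] with a $1/n$ bonus, as used in [15, 17]. The quadratic correction in our potential is related to the analysis of Lee and Oh [15]. Comparison with a fixed reference value function follows [3]. Aggregated labels are studied in [9, 10], and our span test for exact labels is the standard one from [16]. Re-planning when a count doubles goes back to [18].

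## 3 Learning with Black-box Sub-learners

Each cluster has its own sub-learner. When called, it picks a sub-policy and then observes the roll-out and a shaped label. This section allows infinite sub-MDPs and random block returns in $[0,H_l]$. Proofs are in Appendix A.

### 3.1 Sub-MDP reward design for H-Refund

Fix any $\kappa\ge2H$. On the $i$-th call to cluster $c$, let $y_i$ be the return and $f_i$ the indicator of a miss. Let $r_i$ and $p_i$ be their conditional means given the past and the chosen sub-policy. The shaped label is $z_i=y_i-\kappa f_i$, which is the shaping of [24] shifted by a constant.

Let $\mu_c\in[-\kappa,H_l]$ be the supremum of the mean shaped label over sub-policies. Define
$$Z_c(n)=\sum_{i\le n}z_i,\qquad F_c(n)=\sum_{i\le n}f_i,\qquad \bar F_c(n)=\sum_{i\le n}p_i,$$
and the sub-MDP regret $R_c(n)=\sum_{i\le n}(\mu_c-r_i+\kappa p_i)$. Set
$$\ell=1+\lfloor\log_2(H_hK)\rfloor,\qquad \alpha=\frac1{32\ell},\qquad L=\log\frac{4CH_hK}{\delta}.$$

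Each sub-learner declares a nondecreasing function $U_c\ge0$.

**Definition 2.** *The sub-learner of cluster $c$ is sound on a run if, after each of its calls,*
$$R_c(n)\le U_c(n)+\alpha\kappa\bar F_c(n).$$

The requirement in [24] is the stronger inequality $R_c(n)\le U_c(n)$, for every cluster.

**The refund:** A miss is charged $\kappa$ but costs at most $H$. The surplus pays for the noise that the penalty introduces, so confidence widths need only grow with the number of misses actually observed.

**Lemma 1** (Confidence intervals from sub-MDP regret). *Let*
$$B_c(n)=U_c(n)+H_l\sqrt{nL}+4\alpha\kappa F_c(n)+2\kappa L/\alpha,$$
*and let $I_c(n)$ be the closed interval with center $Z_c(n)/n$ and radius $B_c(n)/n$. With probability at least $1-\delta$, every sound sub-learner has $\mu_c\in I_c(n)$ after each of its calls.*

> **Algorithm 1: H-Refund**
>
> Initialize $J_c=[-\kappa,H_l]$ for every $c$. Call $c$ *active* while $J_c\ne\emptyset$. In each episode:
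>
> 1. Give each active cluster the index $u_c=\max J_c$.
> 2. By dynamic programming, find a goal path through active clusters with the largest sum of indices. If there is none, act arbitrarily.
> 3. Follow the path, calling the sub-learner of each block. After the $n$-th call to $c$, replace $J_c$ by $J_c\cap I_c(n)$.
> 4. *Stop* if that call missed, if $n$ is a power of two, or if $J_c$ became empty. After a stop, finish the episode arbitrarily, without calls or labels.

### 3.2 Regret Analysis of H-Refund

Let $N_c$ be the total number of calls to cluster $c$, so that $\sum_cN_c\le H_hK$.

**Theorem 1** (Sharp reduction to sub-MDP regret). *With probability at least $1-\delta$, the following holds for every goal-reaching $\pi$ whose path uses only sound sub-learners:*
$$\mathrm{Reg}_K(\pi)\le4\ell\sum_{c:\,N_c>0}\Big(U_c(N_c)+H_l\sqrt{N_cL}+64\kappa\ell L\Big).$$
*Nothing is assumed about the remaining sub-learners or the reachability of their goals.*

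*Proof Sketch.* While a cluster is active, its labels are consistent with some fixed mean, whether or not its sub-learner is sound. Its indices therefore exceed its shaped labels by $O(\ell B_c(N_c))$ in total. Passing from shaped labels to returns refunds at least $\kappa/2$ per miss, which cancels the term of $B_c$ that counts misses. ∎

**Comparison with H-UCB-VI:** Theorem 1 of [24] gives
$$\tilde O\Big(\sum_c \big(U_c(N_c)+H_hH_l\sqrt{N_c}\big)\Big).$$
Its penalty must make the shaped optimum goal-reaching, and its proof assumes that $\kappa=O(H)$ suffices for this. Under these conditions our expression is never larger, up to logarithms. The worst-case overhead falls from $H\sqrt{CH_hK}$ to $H_l\sqrt{CH_hK}+HC$, which is optimal by Theorem 3(c).

The function $U_c$ could itself scale with $\kappa\sqrt n$. The slack in Definition 2 removes this dependence for variance-aware sub-learners.

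**Corollary 1.** *Let $\kappa=2H$ and $D\ge1$. Suppose that the sub-learners on the path of a goal-reaching $\pi$ satisfy, for all $n$,*
$$R_c(n)\le\sqrt{D\sum\nolimits_{i\le n}\mathrm{Var}_i(z_i)}+\kappa D,$$
*where $\mathrm{Var}_i$ is the variance under the $i$-th sub-policy. Take $U_c(n)=H_l\sqrt{Dn}+9\ell\kappa D$ for all $c$. Then, on the event of Theorem 1,*
$$\mathrm{Reg}_K(\pi)=\tilde O\big(H_l\sqrt{DCH_hK}+HDC\big).$$

Guarantees of this second-order form are known for general model classes with known rewards [21]. Inserting their worst-case rate $\kappa\sqrt{Dn}$ into the theorem of [24] gives a leading term that is $H_h$ times larger.

## 4 Learning without Goal-Reachability

We now take the sub-MDPs to be finite and allow the comparator to miss. Let $d=\sum_c|S_c||A|$ count the *pairs* $e$, each consisting of a state and an action in some cluster. Write $P_e$ for the next-state law of $e$, and $\Gamma$ for the largest support size of any $P_e$. The learner need not know $\Gamma$. Proofs are in Appendix B.

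### 4.1 Risk-averse planning for H-Risk

A fixed miss penalty is biased against a comparator that misses. We instead discourage the variance that misses create. For a distribution $P$ and a vector $v$, write $Pv$ for the mean and define
$$\rho_\eta(P,v)=-\frac1\eta\log\sum_oP(o)e^{-\eta v(o)}.$$
This quantity is monotone in $v$, commutes with adding constants, and lies between $\min v$ and $\max v$.

**Predicting labels:** The return of a roll-out is linear in its vector of visit counts. If this vector lies in the span of the labeled roll-outs from the same cluster, the return is determined, and we predict that value. Otherwise we predict $H_l$.

For a complete trajectory with return $G$, let $\hat G_k$ be the sum of its block predictions before episode $k$. Then $G\le\hat G_k\le H$.

**The history tree:** A node $x$ is a history within an episode. A *move* $m$ is a low-level action, together with a high-level action if a block begins at $x$. It determines a pair $e$ in some cluster $c$, and it has one child for each next state in $S_c$. For a function $W$ on nodes, $W(x,m)$ denotes the vector of its values at these children.

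Set $\Lambda=\log(4|\mathcal S||A^h|dH^2K/\delta)$.

> **Algorithm 2: H-Risk**, with parameter $\eta$
>
> In episode $k$, let $n_e$ and $\hat P_e$ be the visit count and empirical next-state law of $e$ from earlier episodes.
>
> 1. Set $W^k=\hat G_k$ at the leaves. At other nodes set
> $$W^k(x)=\max_m\ \min\Big\{\max W^k(x,m),\ \ \rho_\eta\big(\hat P_e,W^k(x,m)\big)+\frac{2\Lambda}{\eta n_e}\Big\},$$
> where the second entry is $+\infty$ if $n_e=0$.
> 2. Play a maximizing move at every step.
> 3. Go through the episode's roll-outs in order, requesting a label for each one that lies outside the current span.

Finished blocks contribute only an additive constant to $W^k$. The recursion therefore depends only on the block index, the high-level state and action, and the current roll-out. Its cost is exponential in $H_l$ but not in $H_h$.

If single steps can be labeled, we may instead label each pair on its first visit and predict reward $1$ for unseen pairs. The recursion is then ordinary polynomial-time value iteration, and the analysis is unchanged.

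### 4.2 H-Risk Analysis

**Theorem 2.** *Let $0<\eta\le1/(128H)$. H-Risk requests at most $d$ labels. With probability at least $1-\delta$, simultaneously for all hierarchical policies $\pi$,*
$$\mathrm{Reg}_K(\pi)\le2\eta K\big(H_hH_l^2+q(\pi)H^2\big)+O\big(d\Lambda^2(1/\eta+H\Gamma)\big).$$

Substituting $\eta=d/B$ gives the following.

**Corollary 2.** *For any $B\ge\max\{128Hd\Gamma,\ H_l\sqrt{dH_hK}\}$, H-Risk can guarantee, with probability at least $1-\delta$ and for all $\pi$,*
$$\mathrm{Reg}_K(\pi)\le\tilde O(B)+2q(\pi)H^2dK/B .$$
*In particular, for any given $q$, a suitable $B$ yields regret*
$$\tilde O\big(H_l\sqrt{dH_hK}+H\sqrt{qdK}+Hd\Gamma\big)$$
*against all $\pi$ with $q(\pi)\le q$.*

**Comparison with H-UCB-VI:** Give the reduction of [24] sub-learners with the minimax rate $\kappa\sqrt{|S_c||A|n}$ for returns of range $\kappa$. It then yields $\tilde O(H\sqrt{dH_hK})$ against goal-reaching policies. For large $K$, one run of H-Risk with $B=H_l\sqrt{dH_hK}$ improves this by a factor $H_h$. The same run attains $\tilde O(H\sqrt{dH_hK})$ against the unrestricted optimum.

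### 4.3 Lower Bounds

Fix parameters with
$$C\ge16,\qquad |A|\ge2,\qquad |A^h|=2,\qquad 8H_l\le S\le2^{H_l/2},\qquad H_h\ge2\log_2C,$$
and put $d=CS|A|$. Let $\mathfrak M$ be the class of instances with at most $C$ clusters of at most $S$ states each, with $\Gamma\le2$, and in which every goal can be reached almost surely.

**Theorem 3.** *There is a universal $c_0\in(0,1]$ such that the following hold for every learner, even one that sees the reward of every step.*

*(a) For some instance in $\mathfrak M$ and some goal-reaching $\pi$,*
$$\mathbb E\,\mathrm{Reg}_K(\pi)\ge c_0\min\{HK,\ H_l\sqrt{dH_hK}+Hd\}.$$

*(b) Let $B\ge Hd$ and $q\in(0,1]$. Suppose the expected regret against goal-reaching policies is at most $B$ throughout $\mathfrak M$. Then for some instance in $\mathfrak M$ and some $\pi$ with $q(\pi)\le q$,*
$$\mathbb E\,\mathrm{Reg}_K(\pi)\ge c_0\,qH^2dK/B.$$

*(c) There is a family in $\mathfrak M$ on which fixed, known sub-learners have $R_c\equiv0$. For some instance of this family and some goal-reaching $\pi$,*
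$$\mathbb E\,\mathrm{Reg}_K(\pi)\ge c_0\min\{HK,\ H_l\sqrt{CH_hK}+HC\}.$$

Part (b) shows that the trade-off in Corollary 2 is optimal up to logarithms.

**Corollary 3** (Minimax regret). *For every $K\ge1$ and $q\in[0,1]$, the minimax expected regret over $\mathfrak M$ against policies with $q(\pi)\le q$ is*
$$\tilde\Theta\Big(\min\big\{HK,\ H_l\sqrt{dH_hK}+H\sqrt{qdK}+Hd\big\}\Big).$$
*This remains true without the reachability condition on $\mathfrak M$. It remains true for any support bound $\Gamma\ge2$ if $\Gamma=O(1)$ or $K\ge dH_h\Gamma^2$.*

**Remark 1.** Corollary 1 of [24] states the rate $\tilde O(H_l^{3/2}\sqrt{dH_hK}+H\sqrt{CH_hK})$. It uses the UCB-VI bound for unit rewards, although the shaped reward reaches $\kappa$. Some correction is necessary, since at $K=d$ with $H_l\ll H_h\ll S|A|$ that rate falls below Theorem 3(a). Our leading term for $q=0$ improves on the rate as stated by at least $\sqrt{H_l}$.

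## 5 Discussion

Goals help oversight because reaching one stops the randomness of a block from spreading to the rest of the episode. The statistical cost of a call then has the scale of one block. The scale of the whole episode enters through the start-up cost and through the comparator's own misses.

**Limitations & Future Work:** For large $\Gamma$, our additive terms $Hd\Gamma$ and $Hd$ do not match. Theorem 2 uses deterministic rewards and exact labels, and with block labels its planning step is exponential in $H_l$. Both algorithms take the clusters and the goal function as given. We have not treated preference feedback.

## References

[1] R. Arora, T. V. Marinov, M. Mohri. Corralling stochastic bandit algorithms. AISTATS, 2021.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[3] M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.

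[4] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

[5] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[6] O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.

[7] G. Drappo, A. M. Metelli, M. Restelli. A provably efficient option-based algorithm for both high-level and low-level learning. RLC, 2024.

[8] G. Drappo, A. Robert, M. Restelli, A. Faisal, A. M. Metelli, C. Pike-Burke. Efficient exploitation of hierarchical structure in sparse reward reinforcement learning. AISTATS, 2025.

[9] Y. Du, A. Winnicki, G. Dalal, S. Mannor, R. Srikant. Reinforcement learning with segment feedback. ICML, 2025.

[10] Y. Efroni, N. Merlis, S. Mannor. Reinforcement learning with trajectory feedback. AAAI, 2021.

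[11] R. Howard, J. Matheson. Risk-sensitive Markov decision processes. Management Science, 1972.

[12] A. Jonsson, E. Kaufmann, G. Tedeschi, L. Steccanella. Sample efficient hierarchical reinforcement learning via best policy identification. arXiv:2607.29294, 2026.

[13] H. Kao, C.-Y. Wei, V. Subramanian. Decentralized cooperative reinforcement learning with hierarchical information structure. arXiv:2111.00781, 2021.

[14] T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.

[15] H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.

[16] L. Li, M. Littman, T. Walsh. Knows what it knows: a framework for self-aware learning. ICML, 2008.

[17] P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent, M. Valko. Fast active learning for pure exploration in reinforcement learning. ICML, 2021.

[18] T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.

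[19] A. Pacchiano, C. Dann, C. Gentile, P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020.

[20] A. Robert, C. Pike-Burke, A. Faisal. Sample complexity of goal-conditioned hierarchical reinforcement learning. NeurIPS, 2023.

[21] Z. Wang, D. Zhou, J. C. S. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

[22] C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.

[23] Z. Wen, D. Precup, M. Ibrahimi, A. Barreto, B. Van Roy, S. Singh. On efficiency in hierarchical reinforcement learning. NeurIPS, 2020.

[24] T. Yan, Z. Lipton. A theoretical case-study of scalable oversight in hierarchical reinforcement learning. NeurIPS, 2024.

[25] R. Zhou, Z. Zhang, S. S. Du. Sharp variance-dependent bounds in reinforcement learning: best of both worlds in stochastic and deterministic environments. ICML, 2023.

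## A Proofs for Section 3

We use a standard form of Freedman's inequality.

**Lemma 2.** *Let $X_i$ be martingale differences with $|X_i|\le1/a$. With probability at least $1-e^{-x}$, for all $n$,*
$$\sum_{i\le n}X_i\le a\sum_{i\le n}\mathbb E[X_i^2\mid\text{past}]+x/a .$$

*Proof.* Since $e^u\le1+u+u^2$ for $u\le1$, the process $\exp(a\sum X_i-a^2\sum\mathbb E[X_i^2\mid\text{past}])$ is a supermartingale. Apply Ville's inequality. ∎

### A.1 Proof of Lemma 1

Fix a cluster and drop its subscript. The sequences $y_i-r_i$ and $f_i-p_i$, extended by zeros after the last call, are martingale differences. The second has conditional variance at most $p_i$.

Apply Azuma–Hoeffding to the first sequence for each $n\le H_hK$. Apply Lemma 2 to the second with both signs. A union bound shows that, with probability at least $1-\delta$, every cluster and every $n$ satisfy
$$\Big|\sum_{i\le n}(y_i-r_i)\Big|\le H_l\sqrt{nL},\qquad |F(n)-\bar F(n)|\le\alpha\bar F(n)+L/\alpha .$$
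In particular, $\bar F(n)\le2F(n)+2L/\alpha$. Since $R(n)\ge0$, a sound sub-learner has
$$\begin{aligned}
|Z(n)-n\mu|&\le R(n)+H_l\sqrt{nL}+\kappa|F(n)-\bar F(n)|\\
&\le U(n)+H_l\sqrt{nL}+2\alpha\kappa\bar F(n)+\kappa L/\alpha\\
&\le U(n)+H_l\sqrt{nL}+4\alpha\kappa F(n)+4\kappa L+\kappa L/\alpha\ \le\ B(n).\qquad∎
\end{aligned}$$

### A.2 Proof of Theorem 1

Work on the event of Lemma 1. The rest of the argument is deterministic.

**Optimism.** Every cluster on the path of $\pi$ stays active, with $u_c\ge\mu_c$. The sub-policies of $\pi$ along this path never miss, so each has mean return at most the corresponding $\mu_c$. Hence, in every episode, the chosen path has index sum at least $V^\pi$.

Let $u_{c,i}$ be the index of $c$ at the start of the episode containing its $i$-th call. Indices are at most $H_l$ and rewards are nonnegative. Therefore
$$V^\pi-G_k\le\sum_{\text{calls }(c,i)\text{ in episode }k}(u_{c,i}-y_{c,i})+H\cdot\mathbb 1\{\text{episode }k\text{ has a stop}\}.$$
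Cluster $c$ causes at most $F_c(N_c)+\ell+1$ stops. Substituting $y=z+\kappa f$ and using $H\le\kappa/2$ gives
$$\mathrm{Reg}_K(\pi)\le\sum_{c:\,N_c>0}\Big[\sum_{i\le N_c}(u_{c,i}-z_{c,i})-\frac\kappa2F_c(N_c)+\kappa\ell\Big].\tag{1}$$

**One cluster, sound or not.** Fix $c$ with $N=N_c\ge1$ and drop the subscript. The interval $J$ was nonempty just before call $N$. Choose a point $\nu$ in it. Then $\nu\in[-\kappa,H_l]$, and $\nu\in I(n)$ for every $1\le n<N$. Treating the last call separately gives
$$\sum_{i\le N}(\nu-z_i)\le B(N)+2\kappa .$$

For $2\le i\le N$, let $n$ be the largest power of two smaller than $i$. Call $n$ caused a stop, so call $i$ belongs to a later episode. Thus $u_i$ and $\nu$ both lie in $I(n)$, and
$$u_i-\nu\le2B(n)/n\le2B(N)/n.$$
Each $n$ accounts for at most $n$ calls, and there are at most $\ell$ values of $n$. Also $u_1-\nu\le2\kappa$. Hence
$$\sum_{i\le N}(u_i-z_i)\le(2\ell+1)B(N)+4\kappa .$$

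**The refund.** Since $4\kappa+\kappa\ell\le B(N)$, the bracket in (1) is at most $4\ell B(N)-\kappa F(N)/2$. The coefficient of $F(N)$ in $4\ell B(N)$ is $16\ell\alpha\kappa=\kappa/2$, so the miss terms cancel. What remains is $4\ell\big(U(N)+H_l\sqrt{NL}+64\kappa\ell L\big)$. ∎

### A.3 Proof of Corollary 1

Since $y_if_i\ge0$, we have $z_i^2\le H_l^2+\kappa^2f_i$, and so $\mathrm{Var}_i(z_i)\le H_l^2+\kappa^2p_i$. Therefore
$$R_c(n)\le H_l\sqrt{Dn}+\kappa\sqrt{D\bar F_c(n)}+\kappa D\le H_l\sqrt{Dn}+\alpha\kappa\bar F_c(n)+(1+8\ell)\kappa D .$$
These sub-learners are thus sound. Apply Theorem 1 and $\sum_c\sqrt{N_c}\le\sqrt{CH_hK}$. ∎

## B Proofs for Section 4

### B.1 The reference value function

**Lemma 3.** *If $v$ takes values in $[0,H]$ and $0<\theta\le1/(2H)$, then*
$$Pv-\theta\,\mathrm{Var}_Pv\le\rho_\theta(P,v)\le Pv-\tfrac\theta4\mathrm{Var}_Pv .$$

*Proof.* Let $\psi(t)=\log Pe^{-t(v-Pv)}$. Then $\psi(0)=\psi'(0)=0$ and $\rho_\theta(P,v)=Pv-\psi(\theta)/\theta$. For $0\le t\le\theta$, $\psi''(t)$ is the variance of $v$ under a tilted law whose density with respect to $P$ lies in $[1/2,2]$. Since variance is the least mean squared deviation from a constant, $\psi''(t)$ lies between $\frac12\mathrm{Var}_Pv$ and $2\mathrm{Var}_Pv$. Integrate twice. ∎

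Define $W^\circ=G$ at the leaves of the history tree, and elsewhere
$$W^\circ(x)=\max_m\rho_{2\eta}\big(P_e,W^\circ(x,m)\big).$$
Both $W^\circ$ and $W^k$ take values in $[0,H]$.

**Lemma 4.** *Every hierarchical policy satisfies $V^\pi\le W^\circ(\mathrm{root})+2\eta\big(H_hH_l^2+q(\pi)H^2\big)$.*

*Proof.* Backward induction gives $e^{-2\eta W^\circ(\mathrm{root})}\le\mathbb E_\pi e^{-2\eta G}$. By Lemma 3, $W^\circ(\mathrm{root})\ge V^\pi-2\eta\mathrm{Var}_\pi G$.

Draw independent roll-outs of the $H_h$ sub-policies on the path of $\pi$, and let $G'$ be their total return. Generate an episode of $\pi$ by using these roll-outs up to and including the first miss. Then $G=G'$ unless there is a miss, so
$$\mathrm{Var}_\pi G\le\mathbb E(G-\mathbb EG')^2\le\mathrm{Var}\,G'+q(\pi)H^2\le H_hH_l^2+q(\pi)H^2.\qquad∎$$

### B.2 Concentration and optimism

View the successive outcomes of each pair $e$ as an i.i.d. sequence drawn in advance.

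**Lemma 5.** *With probability at least $1-3\delta/4$, the following hold for every node $x$, move $m$ and $1\le n\le HK$. Here $w=W^\circ(x,m)$, $P=P_e$, and $\hat P$ is the empirical law of the first $n$ outcomes of $e$.*
$$\rho_\eta(\hat P,w)+\frac{2\Lambda}{\eta n}\ge\rho_{2\eta}(P,w),\tag{2}$$
$$(\hat P-P)w\le\frac\eta{32}\mathrm{Var}_Pw+\frac{32\Lambda}{\eta n},\tag{3}$$
$$\gamma:=\sum_o\Big(\sqrt{\hat P(o)}-\sqrt{P(o)}\Big)^2\le\frac{2\Gamma\Lambda}n.\tag{4}$$

*Proof.* The value $W^\circ$ is the reward collected so far plus a function of the time, the block's high-level state and action, and the local state. For each $e$, there are therefore at most $H|\mathcal S||A^h|$ vectors $w$ up to additive constants, and they are deterministic. Adding a constant to $w$ does not affect (2) or (3). By the choice of $\Lambda$, it suffices to show that each single inequality fails with probability at most $e^{-\Lambda}$.

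For (2), let $Y=\exp(-\eta(w-\rho_{2\eta}(P,w)))$. Then $0<Y\le3$ and $PY^2=1$, so $P(Y-1)=-\frac12P(Y-1)^2$. It follows that
$$Pe^{(Y-1)/2}\le1+\tfrac12P(Y-1)+\tfrac14P(Y-1)^2=1.$$
By Markov's inequality, $\hat PY\le1+2\Lambda/n$ except with probability $e^{-\Lambda}$. Now use $\rho_\eta(\hat P,w)=\rho_{2\eta}(P,w)-\eta^{-1}\log\hat PY$.

Inequality (3) is Lemma 2 with $a=\eta/32$.

For (4), we have $\gamma\le\mathrm{KL}(\hat P\|P)$. The method of types [5, Theorem 11.2.1] gives $\Pr(\mathrm{KL}(\hat P\|P)>u)\le(n+1)^\Gamma e^{-nu}$. Take $u=2\Gamma\Lambda/n$ and use $n+1\le e^\Lambda$. ∎

**Lemma 6** (Optimism). *On the event of Lemma 5, $W^k\ge W^\circ$ at every node, for every $k$.*

*Proof.* This holds at the leaves. Suppose $W^k(x,m)\ge w=W^\circ(x,m)$. The first entry of the minimum in Algorithm 2 is at least $\max w\ge\rho_{2\eta}(P_e,w)$. The second is at least $\rho_{2\eta}(P_e,w)$ by monotonicity and (2). Maximize over $m$ and induct. ∎

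### B.3 A one-step potential bound

Put
$$\lambda=\frac1{256H},\qquad\Phi_k=W^k+\lambda(W^k-W^\circ)^2,\qquad\beta=\Big(\frac{68}\eta+4104H\Gamma\Big)\Lambda .$$
Note that $\eta\le2\lambda$, and that $\Phi_k$ always takes values in $[0,2H]$.

**Lemma 7.** *On the event of Lemma 5, let $m$ be the move played at $x$ in episode $k$, and suppose that its pair has $n_e\ge1$. Then*
$$\Phi_k(x)-P_e\Phi_k(x,m)\le\frac\beta{n_e}-\frac\eta{128}\mathrm{Var}_{P_e}\Phi_k(x,m).$$

*Proof.* Drop the subscript $e$. Let $v=W^k(x,m)$, $w=W^\circ(x,m)$ and $\Delta=v-w$. By Lemma 6, the entries of $\Delta$ lie in $[0,H]$. Write $\sigma^2=\mathrm{Var}_Pw$ and $\tau^2=\mathrm{Var}_P\Delta$.

Coordinatewise, $P\le2\hat P+2(\sqrt{\hat P}-\sqrt P)^2$. Applying this to $(v-\hat Pv)^2$ gives $\mathrm{Var}_Pv\le2\mathrm{Var}_{\hat P}v+2H^2\gamma$. Also $\sigma^2\le2\mathrm{Var}_Pv+2\tau^2$. Thus
$$\mathrm{Var}_{\hat P}v\ge\sigma^2/4-\tau^2/2-H^2\gamma.\tag{5}$$

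Next, $\hat P-P=2\sqrt P(\sqrt{\hat P}-\sqrt P)+(\sqrt{\hat P}-\sqrt P)^2$. Apply this identity to $\Delta-P\Delta$ and use Cauchy–Schwarz:
$$(\hat P-P)\Delta\le2\tau\sqrt\gamma+H\gamma\le\lambda\tau^2/4+(4/\lambda+H)\gamma.\tag{6}$$

By Lemma 3, $W^k(x)\le\hat Pv-\frac\eta4\mathrm{Var}_{\hat P}v+2\Lambda/(\eta n)$. Inserting (3), (5) and (6), and using $\eta\le2\lambda$, we obtain
$$W^k(x)-Pv\le-\frac\eta{32}\sigma^2+\frac\lambda2\tau^2+\xi,\qquad\text{where }\xi=\frac{34\Lambda}{\eta n}+1026H\gamma.\tag{7}$$

Let $\Delta_x=W^k(x)-W^\circ(x)\in[0,H]$. Lemma 3 gives $W^\circ(x)\ge Pw-2\eta\sigma^2$. Together with (7), this yields
$$\Delta_x-P\Delta\le2\eta\sigma^2+\lambda\tau^2/2+\xi.$$
The right side is nonnegative, and $0\le\Delta_x+P\Delta\le2H$. Hence
$$\Delta_x^2-P(\Delta^2)=\Delta_x^2-(P\Delta)^2-\tau^2\le2H\big(2\eta\sigma^2+\lambda\tau^2/2+\xi\big)-\tau^2 .$$
Multiply by $\lambda$, use $2\lambda H=1/128$, and add (7):
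$$\Phi_k(x)-P\Phi_k(x,m)\le2\xi-\frac\eta{64}\sigma^2-\frac\lambda4\tau^2\le2\xi-\frac\eta{128}(2\sigma^2+3\tau^2).$$

Finally, $\Phi_k(x,m)=w+\Delta+\lambda\Delta^2$, and $u\mapsto u+\lambda u^2$ is $(1+1/128)$-Lipschitz on $[0,H]$. So $\mathrm{Var}_P\Phi_k(x,m)\le2\sigma^2+3\tau^2$. By (4), $2\xi\le\beta/n$. ∎

### B.4 Proof of Theorem 2

Each label raises the dimension of one cluster's span, so there are at most $d$ labels. An episode whose realized trajectory has $\hat G_k\ne G_k$ triggers a label. Hence there are at most $d$ such episodes.

In episode $k$, let $x_1,\dots,x_{H+1}$ be the nodes visited, and let $m_t$ and $e_t$ be the move and pair at step $t$. Let $T_k$ be the first step $t$ at which $e_t$ has already been used at least $n_{e_t}$ times within this episode. Set $T_k=H+1$ if there is no such step. The event $t<T_k$ is determined before the transition at step $t$, and it implies $n_{e_t}\ge1$.

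If $T_k\le H$, then some $n_e+1$ at least doubles during the episode. This happens in at most $d\log_2(1+HK)\le2d\Lambda$ episodes.

Suppose a pair is used $j\ge1$ times before $T_k$. Then $j\le n_e$, so $j/n_e\le\log_2((n_e+j)/n_e)$. Telescoping over episodes gives
$$\sum_k\sum_{t<T_k}1/n_{e_t}\le2d\Lambda.\tag{8}$$

The variables
$$X_{k,t}=\mathbb 1\{t<T_k\}\big(P_{e_t}\Phi_k(x_t,m_t)-\Phi_k(x_{t+1})\big)$$
are martingale differences bounded by $2H$. Apply Lemma 2 with $a=\eta/128$ and $x=\Lambda$; it fails with probability at most $\delta/4$. Its variance term cancels the one in Lemma 7. Using (8), with probability at least $1-\delta$,
$$\sum_k\big(\Phi_k(x_1)-\Phi_k(x_{T_k})\big)\le2d\Lambda\beta+128\Lambda/\eta .$$

On the same event, $\Phi_k(x_1)\ge W^\circ(\mathrm{root})$ by Lemma 6. If $T_k=H+1$ and $\hat G_k=G_k$, then $\Phi_k(x_{T_k})=G_k$. In the at most $d(1+2\Lambda)$ other episodes, $\Phi_k(x_{T_k})\le G_k+2H$. Therefore
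$$KW^\circ(\mathrm{root})-\sum_kG_k\le2d\Lambda\beta+128\Lambda/\eta+2Hd(1+2\Lambda).$$
This event does not depend on $\pi$, so Lemma 4 completes the proof. ∎

### B.5 Proof of Theorem 3

We hide an arm in a tree, as in [2, 6]. Part (b) uses the asymmetric form of this argument from [14].

**Common construction.** Let $b=\lfloor\log_2C\rfloor-1$, $b'=\lfloor\log_2S\rfloor-2$ and $H_0=H_l-b'-1$. Then $b+1\le H_h/2$ and $H_0\ge H_l/2$.

There are three absorbing states $\top,\bot,\diamond$. Each is a one-state cluster and is its own goal. Rewards are zero unless specified.

The first $b$ blocks descend a binary tree. At a vertex, the first low-level action selects one of two deterministic paths of length $H_l$ to the children. The two high-level actions name the two children as goals. This uses two clusters of $2H_l+1$ states.

One leaf of this tree is $\diamond$. Each of the other $2^b-1$ leaves has its own *gadget* cluster, built as follows.

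- The gadget begins with a deterministic binary tree of depth $b'$, one step per level.
- It ends with three corridors, named $+$, $-$ and $0$, of $H_0$ steps each.
- At each leaf of the gadget's tree, one action enters corridor $0$.
- Every other action at such a leaf is an *arm* $e$. It enters corridor $+$ with probability $p_e$, and corridor $-$ otherwise.

Both high-level actions give a gadget the same goal, which is the end of corridor $0$. Thus every goal can be reached surely. There are at most $2^b+4\le C$ clusters, a gadget has at most $S/2+3H_l\le S$ states, and $\Gamma\le2$. The number of arms is
$$M=(2^b-1)2^{b'}(|A|-1),\qquad\text{with}\qquad\max\{4,\ d/128\}\le M\le d .$$

**Change of measure.** Suppose at most $T$ arms are pulled in total, and let $N_e$ count the pulls of $e$. In a null instance, all arms have $p_e=p$. Choose the arm $e$ that minimizes $\mathbb E_0N_e$, and change its parameter to $p'$. Write $\mathbb E_e$ for expectation in the new instance.

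By the chain rule, the KL divergence between the two laws of the history is $\mathbb E_0[N_e]\,\mathrm{kl}(p,p')$. If this is at most $1/8$, Pinsker's inequality gives
$$\mathbb E_eN_e\le T/M+T/4\le T/2.\tag{9}$$
We use the bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$.

**Part (a), first term.** Attach to each gadget leaf a chain of $H_h-b$ copies of its gadget. All three corridors lead to the next copy, or to $\diamond$ after the last one. Corridor $+$ pays $1$ per step. Set
$$T=K(H_h-b),\qquad p=\tfrac12,\qquad p'=\tfrac12+\varepsilon,\qquad\varepsilon=\tfrac18\min\{1,\sqrt{M/T}\}.$$
The divergence is at most $8\varepsilon^2T/M\le1/8$, so (9) applies.

The policy that always pulls $e$ is goal-reaching. Each of the $T$ blocks in which the learner does not pull $e$ loses at least $\varepsilon H_0$ against it in expectation. The expected regret is therefore at least
$$\varepsilon H_0T/2\ge\frac{H_l}{32}\min\{T,\sqrt{MT}\}.\tag{10}$$

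**Part (a), second term.** Keep the chains, but let corridor $-$ lead to $\bot$. Choose $e^*$ uniformly at random, set $p_{e^*}=1$, and set all other $p_e$ to $0$. Always pulling $e^*$ is goal-reaching. It earns $H_0(H_h-b)\ge H/4$, which is the largest possible return.

Until $e^*$ is pulled, the run agrees with a run in which every $p_e$ is $0$. In that run, each episode earns nothing and tries at most one arm. With $k_0=\min\{K,\lfloor M/2\rfloor\}$, the probability of finding $e^*$ in the first $k_0$ episodes is at most $1/2$. Some choice of $e^*$ therefore gives expected regret at least
$$Hk_0/8.\tag{11}$$
Since $T\ge H_hK/2$ and $M\ge d/128$, the larger of (10) and (11) proves (a).

**Part (b).** Attach a single copy of the gadget to each gadget leaf, with no reward inside. Corridor $+$ leads to $\top$, which pays $1$ per step. The other two corridors lead to the goal $\bot$. Set
$$H'=(H_h-b-1)H_l\ge H/2,\qquad p=\frac q4,\qquad\varepsilon=\frac{pHM}{128B}\le\frac p2,\qquad p'=p+2\varepsilon .$$
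Pulling arm $e$ has mean return $p_eH'$. Let $\diamond$ pay $(p+\varepsilon)H'/(H'+H_l)$ per step. Going to $\diamond$ is then goal-reaching and earns $(p+\varepsilon)H'$.

In the null instance, each pull loses $\varepsilon H'$ against this policy in expectation, and no choice gains. Hence the least-pulled arm has $\mathbb E_0N_e\le2B/(\varepsilon HM)$. Since $\mathrm{kl}(p,p')\le8\varepsilon^2/p$, the divergence is at most
$$\frac{16B\varepsilon}{pHM}=\frac18.$$
So (9) holds with $T=K$.

In the changed instance, always pulling $e$ misses with probability $p'\le q$. Its mean return exceeds that of every other choice by at least $\varepsilon H'$. The expected regret against it is at least
$$\varepsilon H'K/2\ge\frac{qH^2MK}{2048B}.$$

**Part (c).** Use the chains in which all corridors reach the goal. Take $b'=0$ and keep one arm per gadget, sending all other actions to corridor $0$. Now $M=2^b-1\ge\max\{4,C/8\}$.

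For all values of the $p_e$, pulling the single arm maximizes the mean shaped label in its gadget. The other clusters are also solved by fixed sub-policies. Thus $R_c\equiv0$.

The proof of (10) is unchanged. The proof of (11) also applies to this layout, because an episode stays in one chain and so tries at most one distinct arm. Together these give (c). ∎

### B.6 Proof of Corollary 3

The upper bound follows from Corollary 2 with $\delta=1/(HK)$, together with the trivial bound $HK$. It uses no reachability assumption. The term $Hd\Gamma$ is at most $H_l\sqrt{dH_hK}$ once $K\ge dH_h\Gamma^2$.

For the lower bound, let $R$ be a learner's worst-case expected regret over $\mathfrak M$ against policies with $q(\pi)\le q$. These include the goal-reaching policies. If $K\le d$, Theorem 3(a) gives $R\ge c_0HK$. If $K\ge d$, it gives
$$R\ge c_0\max\{H_l\sqrt{dH_hK},\ Hd\}.$$
In the latter case, for $q>0$, apply Theorem 3(b) with $B=R/c_0$. This gives $R\ge c_0^2qH^2dK/R$, that is, $R\ge c_0H\sqrt{qdK}$. The maximum of the three terms is at least a third of their sum. ∎
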